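# Approximating rational stochastic languages by probabilistic automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic language generated by a *Multiplicity Automaton* (MA) with $n$ states may require a *Probabilistic Automaton* (PA) with arbitrarily many states, or may be generated by no PA at all. A learner only needs an approximation, and we determine how much of this gap remains when one is allowed. For $n\ge3$, over two letters or more, the excess log-loss per letter of the best PA with $N$ states is $\Theta(N^{-2/(n-2)})$ in the worst case. Over three letters or more, and for any fixed total variation error smaller than one, languages of mean length $L$ require $\Theta(L^{(n-2)/2})$ states in the worst case. The lower bounds are attained by explicit automata and hold against arbitrary PA, hence against all hidden Markov models. The same method shows that simulating a quantum generator of dimension $r$ takes $\Theta(L^{r-1})$ classical states in the worst case.

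## 1 Introduction

A learner in probabilistic grammatical inference receives words drawn from an unknown distribution and must choose a class of models in which to estimate it. The classical choice is the class of PA or, equivalently, of hidden Markov models. Denis, Esposito and Habrard [7] proposed to use MA instead, whose weights may be negative. The distributions generated by MA are the *rational stochastic languages*. Spectral learning [11] and the query algorithm of Liu and Moitra [13] rest on the same linear structure.

Negative weights have a cost, since it is undecidable whether an MA generates a stochastic language. One of the main reasons given in [7] for accepting this cost is conciseness. That paper exhibits MA with three states, built from a rotation of the plane, whose smallest equivalent PA are arbitrarily large or do not exist. Related examples are found in [3, 8, 12]. These results concern exact representation. They do not say whether a learner restricted to PA loses anything, because a small PA might be close to each of these languages.

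Much less is known about approximation. In the $\ell_p$ norms with $p>1$, the separations between signed and nonnegative tensor decompositions disappear [6], but these norms are too weak to compare distributions spread over many words. Gao et al. [9] obtain a superpolynomial separation between quantum models and hidden Markov models by comparing supports. The standard tool for lower bounds is the nonnegative rank of a block of the Hankel matrix. At a constant error, it cannot give more than $2^{O(n)}$, however long the words are (Section 3).

We determine the order of the gap. For targets generated by an MA with $n\ge3$ states, the worst-case Kullback–Leibler divergence per letter of the best PA with $N$ states is
$$\Theta\big(N^{-2/(n-2)}\big).$$
For targets of mean length at most $L$, the worst-case number of states needed to reach a fixed total variation error $\eta\in(0,1)$ is
$$\Theta\big(L^{(n-2)/2}\big).$$
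No logarithmic factor is lost, and the dependence on $n$ is explicit. For instance, $n^{\Theta(n)}$ states are needed to reach error $0.99$ on words of mean length polynomial in $n$. For quantum generators [14] of dimension $r$, the exponent is $r-1$. This is a finite and approximate counterpart of Montina's theorem [15] that an exact Markovian hidden variable model of such a system needs $2r-2$ real coordinates. To our knowledge, these sharp rates are new.

The upper bound combines an approximate form of Heller's invariant cone criterion [10] with a theorem on convex bodies [16]. The lower bound is the main contribution. It replaces the circle of [7] by a sphere. The difficulty is that the states of an approximating PA need not resemble the residuals of the target, and may encode letters which have not been written yet. A martingale argument shows that any such PA nevertheless yields a finite set of directions which follows a long random product of rotations. An expansion argument, in the spirit of [1] and based on the spectral gap theorem of Bourgain and Gamburd [4, 5], shows that such a set must be large.

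Section 2 gives the definitions, the languages used for the lower bounds, and the two external results we need. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 derives the sharp rates.

## 2 Preliminaries

*Stochastic languages.* Let $\Sigma$ be a finite alphabet and let $\varepsilon$ be the empty word. A *series* is a map $f:\Sigma^*\to\mathbb R$. For a word $u$, put $\dot uf(w)=f(uw)$. A *stochastic language* is a nonnegative series $P$ of sum one. Its mean length is $\ell(P)=\sum_w|w|P(w)$. If $P(u\Sigma^*)>0$, its *residual* by $u$ is $u^{-1}P=\dot uP/P(u\Sigma^*)$.

We write
$$d(P,Q)=\tfrac12\sum_w|P(w)-Q(w)|,\qquad KL(P\|Q)=\sum_wP(w)\ln\frac{P(w)}{Q(w)}.$$
We use the classical inequalities $KL(P\|Q)\ge2d(P,Q)^2$ (Pinsker) and $\sum_w\sqrt{P(w)Q(w)}\le\sqrt{1-d(P,Q)^2}$. The symbols $c$ and $C$ denote positive absolute constants which may change from line to line.

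*Automata.* An MA with $n$ states consists of a row vector $\iota$, real $n\times n$ matrices $\varphi(x)$ for $x\in\Sigma$, and a column vector $\tau$. It generates the series $x_1\cdots x_t\mapsto\iota\varphi(x_1)\cdots\varphi(x_t)\tau$. It is a PA if:

- all its entries are nonnegative and $\iota$ has sum one;
- $\tau(q)+\sum_{x,q'}\varphi(x)_{qq'}=1$ for every state $q$;
- every state can reach a state at which $\tau$ is positive.

A PA generates the law of the word written by its random run.

A lower bound for a target over some alphabet remains valid over any larger alphabet. Indeed, replacing the additional letters of a PA by one of the original letters increases neither $d$ nor $KL$.

*Rational stochastic languages.* Let $\mathcal S_n(\Sigma)$ be the set of stochastic languages generated by an MA with at most $n$ states. They have finite mean length [7]. For $P\in\mathcal S_n(\Sigma)$, the residuals of $P$ span a space $V_P$ of dimension at most $n$, which is stable under the maps $f\mapsto\dot xf$.

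Let $\Lambda_P$ be the set of stochastic languages in $V_P$. It is compact and convex [7, Proposition 2], its dimension is $\dim V_P-1$, and it contains the residuals of each of its elements.

*Rotation languages.* For $0<p<1$, let
$$U_p(w)=p\left(\frac{1-p}{|\Sigma|}\right)^{|w|}.$$
This language writes uniform letters and stops with probability $p$ at each step. Given orthogonal matrices $(R_x)_{x\in\Sigma}$ of order $m$, put $R_{x_1\cdots x_t}=R_{x_1}\cdots R_{x_t}$. We denote by $|\cdot|$ the Euclidean norm on $\mathbb R^m$ and by $e_1,\dots,e_m$ the standard basis.

**Proposition 1.** *There is $y\in\{\pm e_1,\dots,\pm e_m\}$ such that the stochastic language $P$ proportional to $U_p(w)\,(1+\langle y,R_we_1\rangle)$ belongs to $\mathcal S_{m+1}(\Sigma)$ and satisfies*
$$P\le2U_p,\qquad \ell(P)+1\le\frac2p,\qquad \Big|\sum_wP(w)R_we_1\Big|\ge\frac1m .$$

*Proof.* The squared coordinates of $R_we_1$ have sum one. We can therefore choose $y$ so that, under $U_p$, the variable $\langle y,R_we_1\rangle\in[-1,1]$ has second moment $\mu_2\ge1/m$ and mean $\mu_1\ge0$. The normalizing constant is $1+\mu_1\ge1$. Hence $P\le2U_p$ and $\ell(P)\le2(1-p)/p$. Under $P$, the mean of the same variable is $(\mu_1+\mu_2)/(1+\mu_1)\ge1/m$.

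Finally, $P$ is generated by $\iota=(1,y^{\mathsf T})$, $\varphi(x)=\frac{1-p}{|\Sigma|}\operatorname{diag}(1,R_x)$ and $\tau=\frac p{1+\mu_1}(1,e_1^{\mathsf T})^{\mathsf T}$. ∎

For $m=2$ and one letter, these are variants of the three-state examples of [7].

*Convex bodies and spectral gaps.* We use the two following results.

**Fact A** (Naszódi, Nazarov and Ryabogin [16]). *Let $K\subset\mathbb R^D$ be a convex body with centre of mass $0$, and let $0<\theta<1/2$. There is a polytope $\Pi$ with at most $C^D\theta^{-(D-1)/2}$ vertices such that $(1-\theta)K\subset\Pi\subset K$.*

**Fact B** (Bourgain and Gamburd [4, 5]). *Let $G$ be $SU(r)$ or $SO(3)$. Let $\mathcal F\subset G$ be a finite set of matrices with algebraic entries which generates a dense subgroup. There is $\kappa>0$ such that*
$$\max_{g\in\mathcal F}\|\pi(g)f-f\|\ge\kappa\|f\|$$
*for every continuous unitary representation $\pi$ of $G$ and every $f$ orthogonal to the invariant vectors.*

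Fact B is usually stated for $L^2(SU(r))$. The form above follows from the Peter–Weyl theorem and, for $SO(3)$, by lifting to $SU(2)$.

## 3 Approximating an MA by a PA

The states of the approximating PA are the vertices of a polytope of stochastic languages. After each letter, the current residual is moved slightly towards a central language, so that it falls back into the polytope.

**Lemma 1.** *Let $K$ be a convex set of stochastic languages which contains the residuals of its elements. Let $0\le\theta<1$, and let $P_*,P_1,\dots,P_N\in K$ satisfy*
$$(1-\theta)K+\theta P_*\subset\operatorname{conv}(P_1,\dots,P_N).$$
*For every $P\in K$, some PA with $N$ states generates a language $Q$ such that $Q(w)\ge(1-\theta)^{|w|+1}P(w)$ for all $w$. In particular,*
$$d(P,Q)\le(\ell(P)+1)\,\theta,\qquad KL(P\|Q)\le(\ell(P)+1)\ln\frac1{1-\theta}.\tag{1}$$

*Proof.* For each $P'\in K$, choose a probability vector $\omega(P')$ such that $\sum_j\omega_j(P')P_j=(1-\theta)P'+\theta P_*$. Put
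$$\iota=\omega(P),\qquad \tau(i)=P_i(\varepsilon),\qquad \varphi(x)_{ij}=P_i(x\Sigma^*)\,\omega_j(x^{-1}P_i),$$
with $\varphi(x)_{ij}=0$ when $P_i(x\Sigma^*)=0$. These weights are nonnegative and satisfy the normalization conditions of a PA.

On the span of $K$, define the linear maps
$$\Phi_xf=(1-\theta)\,\dot xf+\theta f(x\Sigma^*)P_* .$$
Then $\sum_j\varphi(x)_{ij}P_j=\Phi_xP_i$. By induction, for every nonnegative row vector $\nu$ and every word $w=x_1\cdots x_t$,
$$\nu\varphi(x_1)\cdots\varphi(x_t)\tau=\Big(\Phi_{x_t}\cdots\Phi_{x_1}\sum_i\nu_iP_i\Big)(\varepsilon)\ \ge\ (1-\theta)^t\sum_i\nu_iP_i(w).\tag{2}$$
The inequality holds because $\Phi_xf\ge(1-\theta)\dot xf$ whenever $f\ge0$.

Taking $\nu$ concentrated on one state shows that every state can terminate, so the automaton is a PA. Taking $\nu=\iota$ gives the lower bound on $Q$. This implies (1), since $d(P,Q)=\sum_w(P(w)-Q(w))_+$. ∎

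If $n\le2$, the set $\Lambda_P$ is a point or a segment. Lemma 1 with $\theta=0$ then gives an exact PA with at most two states.

**Theorem 1.** *Let $n\ge3$, $P\in\mathcal S_n(\Sigma)$ and $0<\theta<1/2$. Some PA with at most $(C/\theta)^{(n-2)/2}$ states generates a language $Q\in\mathcal S_n(\Sigma)$ which satisfies (1).*

*Proof.* Let $D\le n-1$ be the dimension of $\Lambda_P$. The case $D\le1$ has just been treated. Otherwise, apply Fact A to $\Lambda_P$, taking its centre of mass $P_*$ as origin. Since $D\le2(D-1)$, the polytope has at most $(C/\theta)^{(D-1)/2}$ vertices. Now apply Lemma 1. The maps $\Phi_x$ preserve $V_P$, so the equality in (2) shows that $Q\in\mathcal S_n(\Sigma)$. ∎

The same polytope shows the limits of nonnegative rank arguments. Fix $t$ and consider the Hankel block $(P(uv))_{u\in\Sigma^t,\,v\in\Sigma^*}$. Replacing each $u^{-1}P$ by $(1-\theta)u^{-1}P+\theta P_*$ changes the block by at most $2\theta$ in $\ell_1$. The new block has nonnegative rank at most $(C/\theta)^{(n-2)/2}$, whatever the length of the words. A lower bound which grows with $\ell(P)$ must therefore add up errors made at many positions.

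## 4 Tracking rotations with finitely many states

Fix orthogonal matrices $(R_x)_{x\in\Sigma}$ of order $m\ge2$. Let $k,T\ge1$ be integers and let $\delta>0$. Write a word of $\Sigma^{kT}$ as $w_1\cdots w_T$, with $w_j\in\Sigma^k$. A set $Y$ of unit vectors *tracks* this word if there are $y_0,\dots,y_T\in Y$ such that
$$\sum_{j=1}^T|y_{j-1}-R_{w_j}y_j|\le\delta T .$$
The vectors $y_j$ may depend on the whole word.

**Lemma 2.** *Let $e$ be a unit vector and let $P\le mU_p$ be a stochastic language such that $|\sum_wP(w)R_we|\ge2\beta>0$. Let $k\ge1$, and put*
$$T=\Big\lfloor\frac{\beta}{16mkp}\Big\rfloor,\qquad\delta=\frac4{\sqrt{\beta^3T}}.\tag{3}$$
*Suppose that $T\ge1$ and that a PA with $N$ states generates a language $Q$ with $d(P,Q)\le\beta/8$. Then some set of at most $N$ unit vectors tracks a fraction at least $\beta/(16m)$ of $\Sigma^{kT}$.*

*Proof.* Let $Q_q$ be the language generated from the state $q$, and put
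$$\phi(q)=\sum_wQ_q(w)R_we,\qquad Y=\{\phi(q)/|\phi(q)|:\ \phi(q)\ne0\}.$$
Let $q_0,x_1,q_1,\dots$ be a random run, and let $W$ be the word it writes. Since $d(P,Q)\le\beta/8$, we have $|\mathbb E\,R_We|\ge2\beta-\beta/4\ge\beta$. Choose a unit vector $z$ with $\langle z,\mathbb E\,R_We\rangle\ge\beta$.

Let $M_j$ be the conditional expectation of $R_We$ given the run up to the state $q_{jk}$, or given the whole run if $|W|<jk$. Then $(M_j)$ is a martingale in the unit ball. By the Markov property,
$$M_j=R_{x_1\cdots x_{jk}}\,\phi(q_{jk})\qquad\text{when }|W|\ge jk.\tag{4}$$

Let $\mathcal E$ be the event that $\langle z,M_j\rangle\ge\beta/2$ for all $0\le j\le T$. Stop the martingale when this inequality first fails, or at time $T$. Optional stopping gives $\beta\le\beta/2+\Pr(\mathcal E)$. Since martingale increments are orthogonal, we also have $\mathbb E\sum_{j=1}^T|M_j-M_{j-1}|^2\le1$. By Markov's inequality, with probability at least $\beta/4$, the event $\mathcal E$ occurs and
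$$\sum_{j=1}^T|M_j-M_{j-1}|^2\le4/\beta .$$

Suppose that this happens and that $|W|\ge kT$. Let $w_1\cdots w_T$ be the prefix of $W$ of length $kT$, and put $y_j=\phi(q_{jk})/|\phi(q_{jk})|$. The map $v\mapsto v/|v|$ is $(2/\beta)$-Lipschitz on $\{|v|\ge\beta/2\}$, because projection onto a ball is $1$-Lipschitz. By (4) and the Cauchy–Schwarz inequality,
$$\sum_{j=1}^T|y_{j-1}-R_{w_j}y_j|=\sum_{j=1}^T\Big|\frac{M_{j-1}}{|M_{j-1}|}-\frac{M_j}{|M_j|}\Big|\le\frac2\beta\sqrt{\frac{4T}\beta}=\delta T .$$

Let $X$ be the set of words which are shorter than $kT$ or whose prefix of length $kT$ is tracked by $Y$. We have proved that $Q(X)\ge\beta/4$. Hence $P(X)\ge\beta/8$ and $U_p(X)\ge\beta/(8m)$. Under $U_p$, the short words have probability at most $pkT\le\beta/(16m)$, and the prefix of length $kT$ of the other words is uniform. The conclusion follows. ∎

We now show that small sets track few words. An orthogonal matrix $g$ acts unitarily on $L^2(\mathbb R^m)$ by $\pi(g)f=f\circ g^{-1}$. Let $A\ge1$ and $1\le D\le m$. We say that $(R_x)$ is *$(k,A,D)$-mixing* if there is a compact group $G$ of orthogonal matrices, with Haar probability measure $dg$, such that:

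- **(M1)** $\big\|\mathbb E_{w}\,\pi(R_w)-\int_G\pi(g)\,dg\big\|\le1000^{-m}$, where $w$ is uniform in $\Sigma^k$;
- **(M2)** for all unit vectors $y,y'$ and all $t>0$, the set $\{g\in G:|y-gy'|\le t\}$ has measure at most $At^D$.

**Lemma 3.** *Suppose that $(R_x)$ is $(k,A,D)$-mixing and that $NA\delta^D\le1000^{-m}$. A set $Y$ of at most $N$ unit vectors tracks a fraction at most $N\exp(-mT)$ of $\Sigma^{kT}$.*

*Proof.* Let $Z$ be a maximal subset of $Y$ whose points are at mutual distance greater than $\delta$. Every point of $Y$ is within $\delta$ of $Z$. A tracked word therefore admits a sequence in $Z$ with total error at most $3\delta T$. Define a matrix indexed by $Z$:
$$H(y,y')=\mathbb E_{w}\exp\big(-m|y-R_wy'|/\delta\big).$$
For a tracked word, the sum over all $(y_0,\dots,y_T)\in Z^{T+1}$ of $\prod_j\exp(-m|y_{j-1}-R_{w_j}y_j|/\delta)$ is at least $\exp(-3mT)$. The average of this sum over all words is the sum of the entries of the $T$-th power of $H$, which is at most $N\|H\|^T$. It is thus enough to prove that $\|H\|\le\exp(-4m)$.

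For $i\ge1$, put $H_i(y,y')=\Pr_w(|y-R_wy'|\le i\delta)$. Entrywise,
$$H\le\sum_{i\ge1}\exp(-m(i-1))\,H_i .$$
Fix $i$ and nonnegative unit vectors $\xi,\zeta\in\mathbb R^Z$. Let $B(y,t)$ denote the closed ball of centre $y$ and radius $t$, and let $v$ be the volume of a ball of radius $\delta/2$. Put
$$f=\sum_{y\in Z}\xi_y\,\mathbf 1_{B(y,(i+1/2)\delta)},\qquad h=\sum_{y'\in Z}\zeta_{y'}\,\mathbf 1_{B(y',\delta/2)} .$$
The small balls are disjoint, so $\|h\|^2=v$. If a point belongs to several large balls, the corresponding small balls lie within distance $(i+1)\delta$ of it. By comparing volumes, there are at most $(2i+2)^m$ of them. Each large ball has volume $(2i+1)^mv$, so $\|f\|^2\le(2i+2)^{2m}v$.

If $|y-R_wy'|\le i\delta$, the large ball around $y$ contains the image under $R_w$ of the small ball around $y'$. With (M1), this gives
$$v\,\langle\xi,H_i\zeta\rangle\le\mathbb E_w\langle f,\pi(R_w)h\rangle\le\int_G\langle f,\pi(g)h\rangle\,dg+1000^{-m}(2i+2)^mv .$$
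The large ball around $y$ meets the small ball around $gy'$ only if $|y-gy'|\le(i+1)\delta$, and their intersection has volume at most $v$. Moreover, $(\sum_y\xi_y)(\sum_{y'}\zeta_{y'})\le N$. By (M2), the integral is at most
$$vNA\delta^D(i+1)^D\le1000^{-m}(2i+2)^mv .$$
The norm of a nonnegative matrix is attained on nonnegative vectors, so $\|H_i\|\le2\cdot1000^{-m}(2i+2)^m$. Since $\sum_{i\ge1}(2i+2)\exp(1-i)<9$, we obtain
$$\|H\|\le2\,(9/1000)^m\le0.018^m\le\exp(-4m).\qquad∎$$

The block length $k$ in Lemma 3 does not depend on $N$. This is why no logarithmic factor is lost below.

**Proposition 2.** *Under the hypotheses of Lemma 2, if $(R_x)$ is $(k,A,D)$-mixing, then*
$$N\ge A^{-1}\,1000^{-m}\,(\beta^3T/16)^{D/2}.$$

*Proof.* Suppose the contrary. Then $NA\delta^D<1000^{-m}$, and Lemmas 2 and 3 give $\beta/(16m)\le N\exp(-mT)$. We also have $N<1000^{-m}\beta\,T^{D/2}\le1000^{-m}\beta\exp(mT)$. Together these inequalities give $1000^m<16m$, which is false. ∎

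It remains to find two mixing matrices. Let $m\ge3$ and take indices modulo $m$. Let $S$ be the cyclic shift, $Se_i=e_{i+1}$. Let $\Gamma_i$ act on the plane $(e_i,e_{i+1})$ by $\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix}$ and fix the other basis vectors. Put
$$R_a=S,\qquad R_b=\Gamma_1S.\tag{5}$$
The next proof lifts a spectral gap from $SO(3)$ to $SO(m)$, a classical idea (see [17]).

**Lemma 4.** *The matrices (5) are $(k,1,m-1)$-mixing for some $k\le Cm^7$.*

*Proof.* Take $G=SO(m)$. The vector $gy'$ is uniform on the unit sphere. The cap $\{z:|z|=1,\ |z-y|\le t\}$ lies on the boundary of the convex set $B(0,1)\cap B(y,t)$. Its area is therefore at most that of a sphere of radius $t$. This proves (M2).

Since $S\Gamma_iS^{-1}=\Gamma_{i+1}$ and $S^m=I$, the average of $\pi(R_w)$ over $\{a,b\}^m$ is
$$\mathcal M=\frac{I+\pi(\Gamma_1)}2\cdots\frac{I+\pi(\Gamma_m)}2 .$$
Let $f$ be a unit vector orthogonal to the $G$-invariant functions, and put $\Delta=1-\|\mathcal Mf\|^2$. Let $f_0=f,f_1,\dots,f_m=\mathcal Mf$ be obtained by applying the factors one after the other. The parallelogram law gives $\|f_{j-1}\|^2=\|f_j\|^2+\|f_j-f_{j-1}\|^2$, so $\sum_j\|f_j-f_{j-1}\|^2=\Delta$. If $\Gamma_i$ is the matrix used at step $j$, then
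$$\|\pi(\Gamma_i)f-f\|\le2\|f-f_{j-1}\|+2\|f_j-f_{j-1}\|\le2\sqrt{m\Delta}.$$

For $1\le i\le m-2$, let $G_i$ be the copy of $SO(3)$ acting on $e_i,e_{i+1},e_{i+2}$. The angle $\arccos(3/5)$ is an irrational fraction of a full turn, since $6/5$ is not an algebraic integer. Hence $\Gamma_i$ and $\Gamma_{i+1}$ generate a dense subgroup of $G_i$. Fact B applies with a constant $\kappa$ which depends neither on $i$ nor on $m$. The component of $f$ orthogonal to the $G_i$-invariant functions thus has norm at most $2\sqrt{m\Delta}/\kappa$. Consequently, every element of $G_i$ moves $f$ by at most $4\sqrt{m\Delta}/\kappa$.

By Givens elimination, every $g\in SO(m)$ is a product of at most $m^2/2$ rotations of planes $(e_i,e_{i+1})$ with $1\le i<m$. Each of these rotations belongs to one of the groups above. Hence
$$\|\pi(g)f-f\|\le2m^{5/2}\sqrt\Delta/\kappa\qquad(g\in G).$$
Since $\int_G\pi(g)f\,dg=0$, averaging over $g$ gives $\Delta\ge\kappa^2/(4m^5)$.

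Thus $\mathcal M$ fixes the invariant functions and has norm at most $\exp(-\kappa^2/(8m^5))$ on their orthogonal complement, which it preserves. Condition (M1) holds with $k=m\lceil56m^6/\kappa^2\rceil$. ∎

**Theorem 2.** *Let $n\ge3$ and $0<p<1$. There is $P\in\mathcal S_n(\{a,b\})$ with $\ell(P)+1\le2/p$ such that every PA within distance $1/(16n)$ of $P$ has at least*
$$\Big(\frac{c}{n^{12}\,p}\Big)^{(n-2)/2}$$
*states.*

*Proof.* Put $m=n-1$ and $\beta=1/(2m)$. Whatever matrices we choose, the language of Proposition 1 satisfies the conditions on $P$ in Lemma 2, with $e=e_1$. Also, $1/(16n)\le\beta/8$.

Let $n\ge4$. Use the matrices (5) and the integer $k$ of Lemma 4, so that $T=\lfloor1/(32m^2kp)\rfloor$. If $T=0$, then $1/p\le Cm^9$, and the bound is trivial for small $c$. Otherwise, $T\ge c/(m^9p)$. Since $1000^{-m}\ge(10^{-9})^{(m-1)/2}$, Proposition 2 gives the result.

Let $n=3$. Rotations of the plane have no spectral gap, and we use cycles instead, as is usual for unary automata (compare [2]). Take $\Sigma=\{a\}$ and $k=1$, so that $T=\lfloor1/(128p)\rfloor$. We may again suppose that $T\ge1$, and then $\delta=32/\sqrt T$. Let $R_a$ be the rotation of angle $\pi\delta$. By Lemma 2, a PA with $N$ states within the stated distance yields a set of at most $N$ vectors which tracks $a^T$, along some sequence $y_0,\dots,y_T$.

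Erase the loops of this sequence as they appear. This divides its $T$ steps into cycles of length at most $N$ and a path with fewer than $N$ steps. Suppose that $N\le1/\delta$. By the triangle inequality, the total error on a cycle of length $l$ through $y$ is at least
$$|y-R_a^{\,l}y|=2\sin(l\pi\delta/2)\ge2l\delta .$$
Hence $\delta T\ge2\delta(T-N)$, that is, $N\ge T/2$. In all cases, $N\ge\min(1/\delta,T/2)=\sqrt T/32$. ∎

For $n\ge4$, the rotations do not depend on $p$, and the MA has rational weights when $p$ is rational. In that case the bound also holds for PA whose weights vary with the position in the word. Lemma 2 then gives one set $Y_j$ for each $j$, and the power of $H$ in Lemma 3 becomes a product of matrices which satisfy the same norm bound.

## 5 Measuring the conciseness of multiplicity automata

Let $\mathcal P_N(\Sigma)$ be the set of languages generated by PA with at most $N$ states. The worst-case excess log-loss per letter, the end of the word being counted as a letter, is
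$$E_\Sigma(n,N)=\sup_{P\in\mathcal S_n(\Sigma)}\ \inf_{Q\in\mathcal P_N(\Sigma)}\frac{KL(P\|Q)}{\ell(P)+1}.$$

**Theorem 3.** *For $|\Sigma|\ge2$, $n\ge3$ and $N\ge C^n$,*
$$\frac c{n^{14}}\,N^{-2/(n-2)}\ \le\ E_\Sigma(n,N)\ \le\ C\,N^{-2/(n-2)} .$$

*Proof.* Let $C_1$ and $c_2\le1$ be the constants of Theorems 1 and 2. For the upper bound, apply Theorem 1 with $\theta=C_1N^{-2/(n-2)}$. The condition on $N$ ensures that $\theta<1/2$, and then $\ln\frac1{1-\theta}\le2\theta$.

For the lower bound, apply Theorem 2 with $p=\frac12c_2n^{-12}N^{-2/(n-2)}$. Every $Q\in\mathcal P_N(\Sigma)$ satisfies $d(P,Q)>1/(16n)$. By Pinsker's inequality, $KL(P\|Q)/(\ell(P)+1)\ge p/(256n^2)$. ∎

To reach total variation errors close to one, we repeat the language. Let $\#\notin\Sigma$, $\Sigma'=\Sigma\cup\{\#\}$ and $0<\rho<1$. For $j\ge1$ and $w_1,\dots,w_j\in\Sigma^*$, put
$$P^\#(w_1\#\cdots\#w_j)=\rho(1-\rho)^{j-1}P(w_1)\cdots P(w_j).$$
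This needs no additional state: set $\varphi(\#)=(1-\rho)\tau\iota$ and replace $\tau$ by $\rho\tau$. Moreover, $\ell(P^\#)\le(\ell(P)+1)/\rho$.

**Lemma 5.** *Suppose that $d(P,Q)\ge\gamma$ for every $Q\in\mathcal P_N(\Sigma)$. Then, for every $J\ge1$ and every $Q\in\mathcal P_N(\Sigma')$,*
$$1-d(P^\#,Q)\le\rho J+(1-\gamma^2)^{J/2}.$$

*Proof.* Start the PA of $Q$ from a distribution $\nu$ on its states. Let $Q_\nu$ be the law of the word written before the first $\#$ or the end of the run. Turning the $\#$-transitions into terminations shows that $Q_\nu\in\mathcal P_N(\Sigma)$. Hence
$$\sum_w\sqrt{P(w)Q_\nu(w)}\le\sqrt{1-\gamma^2}.\tag{6}$$

For $u=w_1\#\cdots w_J\#$, we have $P^\#(u\Sigma'^*)\le\prod_iP(w_i)$ and $Q(u\Sigma'^*)\le\prod_iQ_{\nu_i}(w_i)$. Here $\nu_i$ is the conditional law of the state after $w_1\#\cdots w_{i-1}\#$, chosen arbitrarily if this prefix has probability zero.

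Now $1-d(P^\#,Q)=\sum_w\min(P^\#(w),Q(w))$. The words with fewer than $J$ separators contribute at most $\rho J$. The words of $u\Sigma'^*$ contribute at most $\prod_i\sqrt{P(w_i)Q_{\nu_i}(w_i)}$. Sum successively over $w_J,\dots,w_1$ and use (6). ∎

Let $N_\eta(P)$ be the least number of states of a PA within distance $\eta$ of $P$.

**Theorem 4.** *For $|\Sigma|\ge3$, $n\ge3$, $L\ge1$ and $0<\eta<1$,*
$$\Big(\frac{c\,(1-\eta)^2L}{n^{14}}\Big)^{(n-2)/2}\le\ \max_{P\in\mathcal S_n(\Sigma),\ \ell(P)\le L}N_\eta(P)\ \le\Big(\frac{CL}\eta\Big)^{(n-2)/2}.$$
*The same holds for $|\Sigma|=2$ when $\eta\le1/(16n)$.*

*Proof.* The upper bound is Theorem 1 with $\theta=\eta/(4L)$. For the lower bound, put
$$\gamma=\frac1{16n},\qquad J=\Big\lceil\frac2{\gamma^2}\ln\frac3{1-\eta}\Big\rceil,\qquad\rho=\frac{1-\eta}{3J},\qquad p=\frac2{\rho L}.$$
Then $p\le Cn^2/((1-\eta)^2L)$. If $p\ge1$, the bound is trivial for small $c$.

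Otherwise, let $P$ be given by Theorem 2, so that $\ell(P^\#)\le L$. Let $N$ be smaller than the bound of that theorem. By Lemma 5, every PA with at most $N$ states is at distance at least $1-\frac23(1-\eta)>\eta$ from $P^\#$.

For two letters, use Theorem 2 directly with $p=2/L$, the case $L\le2$ being trivial. ∎

The gap already occurs among languages which are generated exactly by PA. This gives a robust form of the example of [7].

**Corollary 1.** *Let $|\Sigma|\ge3$, $n\ge3$ and $0<\eta<1$. There is $c_{n,\eta}>0$ such that, for arbitrarily large $N$, some language of $\mathcal S_n(\Sigma)\cap\mathcal P_N(\Sigma)$ is at distance greater than $\eta$ from every PA with at most $c_{n,\eta}N$ states.*

*Proof.* Take a language which attains the maximum in Theorem 4 at error $(1+\eta)/2$. Approximate it within $(1-\eta)/2$ by Theorem 1. The approximation belongs to $\mathcal S_n(\Sigma)\cap\mathcal P_N(\Sigma)$ with $N=O_{n,\eta}(L^{(n-2)/2})$. The triangle inequality gives the result. ∎

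Quantum generators lie between PA and MA. A *quantum generator of dimension $r$* consists of a density matrix $\sigma_0$ of order $r$, completely positive maps $(\mathcal E_x)_{x\in\Sigma}$ and a positive semidefinite matrix $F$, such that
$$\operatorname{tr}(F\sigma)+\sum_x\operatorname{tr}\mathcal E_x(\sigma)=\operatorname{tr}\sigma\qquad\text{for all }\sigma.$$
From a density matrix $\sigma$, it writes the word $w=x_1\cdots x_t$ with probability $P_\sigma(w)=\operatorname{tr}\big(F\,\mathcal E_{x_t}\cdots\mathcal E_{x_1}(\sigma)\big)$. As for PA, we require it to stop almost surely from every $\sigma$. It generates $P_{\sigma_0}$.

**Theorem 5.** *Let $r\ge2$, $|\Sigma|\ge2r$ and $0<\eta<1$. The maximum of $N_\eta(P)$ over the languages of mean length at most $L$ generated by quantum generators of dimension $r$ is $\Theta_{r,\eta}(L^{r-1})$ as $L\to\infty$.*

*Proof. Upper bound.* Equip the lines of $\mathbb C^r$ with the metric $(1-|\langle\psi,\psi'\rangle|^2)^{1/2}$, where $\psi,\psi'$ are unit vectors. A ball of radius $t\le1$ has invariant measure $t^{2r-2}$. A maximal separated set therefore gives at most $(4r/\theta)^{r-1}$ unit vectors $\psi_i$ such that every unit vector $\psi$ satisfies $\max_i|\langle\psi,\psi_i\rangle|^2\ge1-\theta/r$.

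Let $X$ be a Hermitian matrix with extreme eigenvalues $0$ and $1$. For every density matrix $\sigma$,
$$\operatorname{tr}\big(X((1-\theta)\sigma+\theta I/r)\big)\le1-\theta/r\le\max_i\langle\psi_i,X\psi_i\rangle .$$
Every non-scalar Hermitian matrix has this form up to positive scaling and addition of a multiple of $I$. By the separation theorem, $(1-\theta)\sigma+\theta I/r$ is a convex combination of the matrices $\psi_i\psi_i^*$. The map $\sigma\mapsto P_\sigma$ is affine, and its image contains the residuals of its elements. Lemma 1 with $\theta=\eta/(4L)$ gives $N_\eta(P)\le(16rL/\eta)^{r-1}$.

*A mixing family.* Take $s=2r-1$ letters, which index the following matrices $u_x\in SU(r)$: the identity, and
$$\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix},\qquad\frac15\begin{pmatrix}3+4i&0\\0&3-4i\end{pmatrix}$$
acting on each pair of consecutive coordinates. These matrices generate a dense subgroup. Let $R_x$ be conjugation by $u_x$ on the traceless Hermitian matrices. With the Hilbert–Schmidt norm, this is a Euclidean space of dimension $m=r^2-1$.

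Since the identity is one of the letters, Fact B bounds the norm of $\mathbb E_x\pi(u_x)$ away from $1$, uniformly over the representations without invariant vectors. Hence (M1) holds for some $k$ depending on $r$, with $G$ the image of $SU(r)$. For the same reason, the law of $u_w$ under $U_p$ tends to the Haar measure as $p\to0$.

For (M2), note that a traceless Hermitian matrix $y'$ of norm one has two consecutive eigenvalues at distance at least $r^{-3/2}$. The spectral projector $\Pi$ above this gap is $\chi(y')$ for some $r^{3/2}$-Lipschitz function $\chi$. Such a function has the same Lipschitz constant on Hermitian matrices in the Hilbert–Schmidt norm. The condition $|y-uy'u^*|\le t$ thus confines $u\Pi u^*$ to a set of diameter at most $2r^{3/2}t$. Now $u\Pi u^*$ is uniform on a Grassmannian of real dimension $2j(r-j)\ge2r-2$, where $j$ is the rank of $\Pi$. So (M2) holds with $D=2r-2$ and some $A$ depending on $r$.

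*Lower bound.* Fix a unit vector $\psi$, and let $e$ be the matrix $\psi\psi^*-I/r$ divided by its norm. Let $P$ be the stochastic language proportional to
$$U_p(w)\;r|\langle\psi,u_w\psi\rangle|^2=U_p(w)\big(1+(r-1)\langle e,R_we\rangle\big).$$
As $p\to0$, the normalizing constant tends to $1$, and $\sum_wP(w)\langle e,R_we\rangle$ tends to $(r-1)\int_G\langle e,ge\rangle^2dg>0$. For small $p$, we therefore have $P\le mU_p$, and Proposition 2 applies with a constant $\beta$ depending only on $r$. It gives $N_{\beta/8}(P)=\Omega_r(p^{-(r-1)})$, while $\ell(P)\le m/p$.

To see that $P$ has a quantum generator, put $X=\sum_wU_p(w)\,u_w\psi\psi^*u_w^*$. This matrix tends to $I/r$, so it is invertible for small $p$. It satisfies $X=p\psi\psi^*+\frac{1-p}s\sum_xu_xXu_x^*$. Put
$$K_x=\sqrt{\tfrac{1-p}s}\,X^{1/2}u_x^*X^{-1/2},\qquad\mathcal E_x(\sigma)=K_x\sigma K_x^*,\qquad F=pX^{-1/2}\psi\psi^*X^{-1/2}.$$
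Then $F+\sum_xK_x^*K_x=I$. From a unit vector $X^{1/2}\psi'$, this generator writes $w$ with probability $U_p(w)|\langle\psi',u_w\psi\rangle|^2$, and these probabilities have sum one. Taking $\psi'$ proportional to $\psi$ gives $P$.

Finally, $P^\#$ has a generator of the same dimension: set $\mathcal E_\#(\sigma)=(1-\rho)\operatorname{tr}(F\sigma)\,\sigma_0$ and replace $F$ by $\rho F$. Apply Lemma 5 as in Theorem 4, with $\gamma=\beta/8$ and $p=(m+1)/(\rho L)$. ∎

In particular, simulating a single qubit on words of mean length $L$ takes $\Theta(L)$ hidden states in the worst case, at any fixed error smaller than one.

## 6 Conclusion

The conciseness of multiplicity automata survives approximation, and its extent is given by the exponent $(n-2)/2$. This is half the dimension of the boundary of the convex set of stochastic languages studied in [7]. The lower bounds concern representation, so they apply to every learner which outputs a PA, whatever its sample size and running time. Conversely, for fixed $n$, a PA of size polynomial in the mean length always suffices.

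Several questions remain. We have not optimized the polynomial factors in $n$, and Theorem 4 does not determine the dependence on $\eta$. The hard languages depend on $N$ or $L$, so the best rate for a single fixed language may be faster. It would also be useful to know the exact exponent for deterministic PA, which are the hypotheses of state-merging algorithms.
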